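\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\Bits}{\mathsf{Bits}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Out}{\mathsf{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Local Hypergradients Are Order-Optimal Below $\sqrt p$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
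The hypergradient of a federated bilevel problem involves the inverse of the averaged lower-level Hessian, which no client holds. The AdaFBiO algorithm replaces it by the average of the clients' local hypergradients, whose length does not depend on the lower-level dimension $p$. We ask how much communication is needed to do better when the clients' derivatives differ pairwise by at most $\delta$. The average has error $O(\delta^2)$, and we prove that no interactive randomized protocol with $o(\sqrt p)$ bits improves on it by more than an absolute constant. More generally, every error between $4\delta^{2r+2}$ and $(\delta/30)^{2r}$ costs $\Theta(p^{1-1/(2r)})$ bits, for any fixed number $M\ge2$ of clients. Only even orders occur, because being similar to one another is much weaker than being similar to a known matrix: with a public reference Hessian, error $O(\delta^3)$ costs $O(1)$ bits instead of $\Theta(\sqrt p)$. For two clients and a scalar upper-level variable we also give an exact characterization, valid at every level of heterogeneity. The cost is $\Theta(p^{1-1/k})$, where $k$ is the number of times a vector must change hands in a formula that attains the required error.
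\end{abstract}

\section{Introduction}
In federated bilevel optimization, $M$ clients tune a variable $x\in\R^d$ through its effect on a jointly trained model $y\in\R^p$:
\begin{align}\label{eq:problem}
\min_{x\in\R^d}\ & F(x):=\frac1M\sum_{m=1}^M f^m(x,y^*(x)) && \text{(Upper-Level)}\\
\text{s.t.}\ & y^*(x)=\arg\min_{y\in\R^p}\frac1M\sum_{m=1}^M g^m(x,y). && \text{(Lower-Level)}\nonumber
\end{align}
Each $g^m$ is strongly convex in $y$. We have in mind hyperparameter tuning, where $p$ is far larger than $d$. At a point $(x,y)$, client $m$ knows $J^m=\nabla^2_{xy}g^m$, $H^m=\nabla^2_{yy}g^m$ and $b^m=\nabla_yf^m$. Let a bar, or $\avg$, denote the average over the clients. At $y=y^*(x)$,
\begin{equation}\label{eq:h}
\nabla F(x)=\avg[\nabla_xf^m]-h,\qquad h:=\bar J\bar H^{-1}\bar b .
\end{equation}
The first term is cheap to communicate, so the difficulty lies in $h$.

The AdaFBiO algorithm of Huang~\cite{huang} has two notable features. It assumes that the clients' derivatives are close \emph{pairwise}. It also exchanges no second-order information, and uses in place of $h$ the average of the local quantities,
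\begin{equation}\label{eq:T1}
\T_1:=\avg\big[J^m(H^m)^{-1}b^m\big].
\end{equation}

This substitution is biased~\cite{chen,fednest}, and the bias affects the conclusion of~\cite{huang}. Take $M=2$, $d=p=1$ and
\[
f^1=\tfrac12x^2+\delta y,\qquad f^2=\tfrac12x^2,\qquad g^1=\tfrac12y^2,\qquad g^2=\tfrac12y^2-\delta y\sin x .
\]
These functions satisfy the assumptions of~\cite{huang}. Both local hypergradients equal $x$, however the inverse Hessians are approximated, so AdaFBiO never leaves $(0,0)$. But $F(x)=\frac12x^2+\frac{\delta^2}{4}\sin x$ and $F'(0)=\delta^2/4$. The step that fails is Lemma~5 of~\cite{huang}, whose proof identifies $\T_1$ with $h$.

The usual remedy is to solve a linear system by exchanging vectors in $\R^p$. Since $h$ has only $d$ coordinates and the clients hold almost the same data, one might expect a few more numbers to remove most of the bias. This suggests the following question.
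\begin{center}
\begin{tcolorbox}
\textbf{When the clients are pairwise similar, how many bits does it take to beat the average of their local hypergradients?}
\end{tcolorbox}
\end{center}

\begin{table}[t]
\centering
\caption{Error and communication for estimating $h$ from pairwise $\delta$-similar clients, as $p\to\infty$ with the other parameters fixed. Here $r\ge1$ is any integer and $c$ is a small absolute constant.}
\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|c|c|c}
\hline
\textbf{Method or bound} & \textbf{Reference} & \textbf{Error} & \textbf{Bits}\\ \hline
Average of local hypergradients & \cite{huang}, Lemma~\ref{lem:formula} & $O(\delta^2)$ & $O(1)$\\ \hline
Uncompressed iterative solvers & \cite{fednest,xiao,simfbo} & any & at least $p$\\ \hline
Lower bound from vector-in-subspace & \cite{wang}, Remark~\ref{rem:vsp} & $c\delta^3$ & $\Omega(\sqrt p)$\\ \hline
Lower bound for all protocols & Theorem~\ref{th:main} & $(\delta/30)^{2r}$ & $\Omega(p^{1-1/(2r)})$\\ \hline
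Upper bound & Theorem~\ref{th:main} & $O(\delta^{2r+2})$ & $O(p^{1-1/(2r)})$\\ \hline
Upper bound with a public reference Hessian & Theorem~\ref{th:ref} & $O(\delta^{2r+1})$ & $O(p^{1-1/(2r-1)})$\\ \hline
\end{tabular}}
\end{table}

We answer it at every order in $\delta$ (Table~\ref{tab:1}). The paper makes three contributions.
\begin{itemize}
\item[(1)] We prove that $\T_1$ is minimax optimal, up to an absolute constant, among all protocols with $o(\sqrt p)$ bits. After that the optimal error drops two orders at a time. It is of order $\delta^4$ at $p^{1/2}$ bits, $\delta^6$ at $p^{3/4}$ bits, $\delta^8$ at $p^{5/6}$ bits, and so on. The bounds match with no logarithmic factor.
\item[(2)] We separate two forms of similarity. If the Hessians are close to a public matrix, the odd orders of $\delta$ become cheaper, and order $\delta^3$ costs $O(1)$ bits. Each client's own Hessian is just as close to the others, yet it cannot play this role.
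\item[(3)] For two clients and $d=1$, we locate exactly the errors at which the exponent of $p$ changes, for every condition number and every $\delta$. They are the errors of best approximation of $h$ by formulas with a given number of hand-offs.
\end{itemize}

\section{Related Works}
We review the three lines of work closest to ours and indicate what we borrow from each.

\subsection{Federated Hypergradient Estimation}
Chen, Huang and Ma~\cite{chen} and Tarzanagh et al.~\cite{fednest} observed that local Hessians do not give the global hypergradient. Their methods, and later ones~\cite{xiao,simfbo}, exchange vectors or matrices whose size grows linearly with $p$. He et al.~\cite{he} compress such messages. Li, Pei and Huang~\cite{lph} obtain sublinear messages by sketching, relying on heavy coordinates or on a small stable rank of the Hessian. We assume neither, and our lower bounds apply to arbitrary protocols.

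\subsection{Distributed Optimization under Similarity}
The second-order bias of averaging is familiar from one-shot estimation~\cite{zdw}. Our higher-order formulas combine two known devices: the DANE iteration with its $\delta^2$ contraction~\cite{dane}, and adjoint error correction~\cite{pg}. Arjevani and Shamir~\cite{as} prove round lower bounds for a structured class of algorithms, using a chain whose links alternate between two clients. Their hard Hessians lie within $O(\delta)$ of a public matrix. By Theorem~\ref{th:ref}, no family of that kind can give our lower bounds. The cost of sharing a context only approximately has been studied for other problems by Ghazi et al.~\cite{gkks}.

\subsection{Communication Complexity}
An inner product of unit vectors can be estimated to constant accuracy with $O(1)$ bits and public coins~\cite{knr}. For the vector-in-subspace problem in $\R^p$, Raz~\cite{raz} gave an $O(\sqrt p)$ protocol, and Gosset and Smolin~\cite{gs} gave a sketch-based one. Klartag and Regev~\cite{kr} proved a lower bound of $\Omega(p^{1/3})$, which Wang~\cite{wang} recently raised to $\Omega(\sqrt p)$. The exponents $1-1/k$ also appear in the query complexity of $k$-fold Forrelation~\cite{bs,ssw}.

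Our Lemma~\ref{lem:corr} uses the martingale and clean-up idea of Girish, Sinha, Tal and Wu~\cite{gstw}. They treat Fourier levels one and two, with a polylogarithmic loss at level two. We implement their idea with a single potential function, which covers all degrees without that loss. We also use the randomization of matrix products due to Kilian~\cite{kilian}, and Smolyak's argument for the optimality of linear estimators (see~\cite{tww}). The main new ingredients are Lemmas~\ref{lem:null} and~\ref{lem:seed}, which produce lower bounds for inputs that are almost identical.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable. The $2\times2$ all-ones matrix is $\one$. A scalar function acts on a symmetric matrix through its eigenvalues. In bounds on the number of bits, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ refer to $p\to\infty$, and their constants may depend on all other parameters.

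\subsection{Assumptions}
An \emph{instance} is a tuple $\D=(J^m,H^m,b^m)_{m\in[M]}$, with $J^m\in\R^{d\times p}$, $H^m\in\R^{p\times p}$ symmetric and $b^m\in\R^p$, that satisfies the next two assumptions. When $d=1$ we write $J^m=(a^m)^\top$.

\begin{assumption}\label{ass:1}
For all $m$, we have $I\preceq H^m\preceq\kappa I$, $\|J^m\|\le1$ and $\|b^m\|\le1$.
\end{assumption}

\begin{assumption}\label{ass:2}
For all $m$ and $j$, the norms $\|H^m-H^j\|$, $\|J^m-J^j\|$ and $\|b^m-b^j\|$ are at most $\delta$.
\end{assumption}

These follow from Assumptions~1, 3 and~7 of~\cite{huang} by rescaling. In the notation used there, $\kappa=L_g/\mu$ and $\delta=\max\{\delta_g/\mu,\ \delta_g/C_{gxy},\ \delta_f/C_{fy}\}$, and errors are measured in units of $C_{gxy}C_{fy}/\mu$.

\subsection{Distributed Hypergradient Estimation}
Client $m$ knows $(J^m,H^m,b^m)$ exactly. The clients share public randomness and broadcast bits for any number of rounds. Their message functions are arbitrary Borel functions. The server has no data, and outputs an estimate $\hat h$ from the transcript and the public randomness. The cost is the worst-case total number of bits. Relaying the broadcasts through the server changes it by a factor of at most $M$.

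Let $\Bits(p,\epsilon)$ be the least cost of a protocol such that $\Pr(\|\hat h-h\|\le\epsilon)\ge2/3$ on every instance of dimension $p$. This is the cost of one hypergradient at a point $(x,y)$ on which the clients already agree. It does not include the cost of training $y$.

\section{Hypergradient Estimation by Hand-Offs}
Our protocols evaluate explicit formulas approximately. A \emph{monomial with $k$ hand-offs} is an expression
\begin{equation}\label{eq:mono}
J^{m_k}\phi_k(H^{m_k})\,\phi_{k-1}(H^{m_{k-1}})\cdots\phi_0(H^{m_0})\,b^{m_0},
\end{equation}
where $m_0,\dots,m_k\in[M]$ and the $\phi_i$ are bounded Borel functions on $[1,\kappa]$. Read from right to left, it passes a vector from one client to the next $k$ times. A \emph{formula with $k$ hand-offs} is a finite linear combination of such monomials. Clients may repeat, so these classes grow with $k$. The average $\T_1$ has no hand-off.

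Put $S^m=J^m(H^m)^{-1}$, $v^m=(H^m)^{-1}b^m$ and $P=\avg[(H^m)^{-1}]$. Define
\begin{equation}\label{eq:Tr}
v_1=\avg[v^m],\qquad v_{j+1}=v_j+P(\bar b-\bar Hv_j),\qquad
\T_r=\bar Jv_{r-1}+\bar S(\bar b-\bar Hv_{r-1})\quad(r\ge2).
\end{equation}
The vector $v_j$ is a sum of products of at most $2j-1$ local factors. Hence $\T_r$ is a formula with $2r-2$ hand-offs.

For $k\ge1$, a monomial can be written as $\lambda B_k\cdots B_1z_0$, where $\lambda$ is a public scalar and each of $z_0,B_1,\dots,B_k$ has norm at most one and is held by a single client. The matrix $B_k$ has $d$ rows. Algorithm~\ref{alg:1} replaces each hand-off by $s$ bits. For $k=0$ the monomial is $\lambda z_0$ with $z_0\in\R^d$, and the inner loop is empty.

\begin{algorithm}[t]
\caption{Sketched evaluation of a formula with $k$ hand-offs}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} sketch length $s$, and a finite net of the unit ball of $\R^d$.
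\FOR{each term $\lambda B_k\cdots B_1z_0$ of the formula}
\STATE Set $\varrho_0=1$.
\FOR{$i=1,\dots,k$}
\STATE Draw fresh public vectors $g_1,\dots,g_s\sim N(0,I_p)$.
\STATE The holder of $z_{i-1}$ broadcasts independent $\sigma_j\in\{\pm1\}$ with means $\sign\langle g_j,z_{i-1}\rangle\,\|z_{i-1}\|/\varrho_{i-1}$.
\STATE All clients compute $\hat z_i=\varrho_{i-1}\sqrt{\pi/2}\;s^{-1}\sum_j\sigma_jg_j$ and $\varrho_i=\|\hat z_i\|$.
\STATE The holder of $B_i$ computes $z_i=B_i\hat z_i$.
\ENDFOR
\STATE The holder of $z_k$ projects it onto the unit ball and sends the nearest net point $\tilde z$.
\ENDFOR
\STATE \textbf{Output:} the sum of $\lambda\tilde z$ over all terms.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We first state the lemmas and then derive the theorems. Proofs not given here are in the Appendix. Two lemmas give the upper bounds.

\begin{lemma}\label{lem:formula}
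On every instance and for every $r\ge1$, we have $\|\T_r-h\|\le4\delta^{2r}$.
\end{lemma}

\begin{lemma}\label{lem:sketch}
For $k\ge1$ and $s\le p$, Algorithm~\ref{alg:1} satisfies
\[
\E\|z_k-B_k\cdots B_1z_0\|^2\le 2kd\,(3p)^{k-1}/s^k .
\]
Consequently, a fixed formula with $k\ge1$ hand-offs can be evaluated to any fixed accuracy, with probability $2/3$, using $O(p^{1-1/k})$ bits. For $k=0$, $O(1)$ bits suffice.
\end{lemma}

The lower bounds start from a statement about independent inputs.

\begin{lemma}\label{lem:chain}
Let $z_0,z_\ell$ be uniform unit vectors in $\R^n$ and let $U_1,\dots,U_{\ell-1}$ be Haar orthogonal $n\times n$ matrices, all independent. Two parties hold the items $z_0,U_1,\dots,U_{\ell-1},z_\ell$ alternately. Put $t=\langle z_\ell,U_{\ell-1}\cdots U_1z_0\rangle$. Every public-coin protocol with at most $c\ge2$ bits and output $\Out\in[0,1]$ satisfies
\[
|\E[\Out\,t]|\le C_\ell\,c^{\ell/2}n^{-(\ell+1)/2},
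\]
where $C_\ell$ depends only on $\ell$.
\end{lemma}

The inputs of similar clients are far from independent. The next lemma bridges this gap and reduces a communication lower bound to a single finite example. A \emph{seed} is a two-client instance $(a^m,H^m,b^m)_{m=1,2}$ with $d=1$ on a finite-dimensional Euclidean space $V$. It is \emph{$k$-null} if every monomial with $k$ hand-offs vanishes on it. For positive weights with $w_1+w_2=1$, its value is
\[
h_w=\big\langle w_1a^1+w_2a^2,\ (w_1H^1+w_2H^2)^{-1}(w_1b^1+w_2b^2)\big\rangle .
\]

\begin{lemma}\label{lem:null}
Let $k\ge1$ and let $w_1M$ be an integer. If some $k$-null seed has $h_w>\epsilon$, then $\Bits(p,\epsilon)=\Omega(p^{1-1/(k+1)})$.
\end{lemma}

The proof joins the seed to its sign reversal by a path of high-dimensional instances. After a public random rotation, a protocol's behaviour depends only on a Gram matrix. An alternating Krylov decomposition then shows that each small step along the path is a copy of the problem in Lemma~\ref{lem:chain}.

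Seeds come from an explicit construction and from duality.

\begin{lemma}\label{lem:seed}
Let $\kappa\ge3$, $0<\delta\le1$ and $r\ge1$. There is a $(2r-1)$-null seed such that $h_w>(\delta/30)^{2r}$ whenever $w_1w_2\ge2/9$.
\end{lemma}

For $M=2$ and $d=1$, define the best error of a formula with $k$ hand-offs by
\[
E_k=E_k(\kappa,\delta):=\inf_{\T}\ \sup_{\D}\ |h(\D)-\T(\D)| ,
\]
where the supremum is over instances of all dimensions.

\begin{lemma}\label{lem:dual}
If $0<\epsilon<E_k$, then some $k$-null seed has $h_{(1/2,1/2)}>\epsilon$.
\end{lemma}

\subsection{Complexity under Pairwise Similarity}

\begin{theorem}\label{th:main}
Fix $M\ge2$, $d\ge1$, $\kappa\ge3$, $0<\delta\le1$, $\epsilon>0$ and an integer $r\ge1$.
\begin{itemize}
\item[(i)] If $\epsilon>4\delta^2$, then $\Bits(p,\epsilon)=O(1)$, attained by averaging the local hypergradients.
\item[(ii)] If $\epsilon>4\delta^{2r+2}$, then $\Bits(p,\epsilon)=O(p^{1-1/(2r)})$.
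\item[(iii)] If $\epsilon\le(\delta/30)^{2r}$, then $\Bits(p,\epsilon)=\Omega(p^{1-1/(2r)})$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i) and (ii), apply Lemmas~\ref{lem:formula} and~\ref{lem:sketch} to $\T_1$ and $\T_{r+1}$. For (iii), apply Lemmas~\ref{lem:seed} and~\ref{lem:null} with $w_1=\lfloor M/2\rfloor/M$, for which $w_1w_2\ge2/9$.
\end{proof}

\begin{remark}
The case $r=1$ answers our question: improving on $\T_1$ by more than an absolute constant requires $\Omega(\sqrt p)$ bits. In general, let $\alpha>2$ be a real number that is not an even integer. For all sufficiently small $\delta$,
\[
\Bits(p,\delta^\alpha)=\Theta\big(p^{\,1-1/(2\lfloor\alpha/2\rfloor)}\big).
\]
\end{remark}

The hard instances arise from bilevel problems that satisfy the global assumptions of~\cite{huang}, so the lower bound also applies to optimization.

\begin{corollary}\label{cor:opt}
Consider noiseless problems~\eqref{eq:problem} with $d=1$ and $M\ge2$ that satisfy Assumptions~1--3, 7 and~8 of~\cite{huang}, with $\mu=1$, with $\delta_f,\delta_g\le C\delta$ and with all smoothness and boundedness constants at most $C$. Here $C$ is a suitable absolute constant and $0<\delta\le1$. A protocol that outputs $x$ with $|F'(x)|\le(\delta/30)^{2r}$, with probability $2/3$ on each such problem, uses $\Omega(p^{1-1/(2r)})$ bits.
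\end{corollary}

\subsection{Complexity with a Public Reference Hessian}

\begin{theorem}\label{th:ref}
Suppose in addition that all clients know a matrix $H_0\succeq I$ with $\|H^m-H_0\|\le\delta\le1$ for every $m$. For each $r\ge1$, every error $\epsilon>12\delta^{2r+1}$ can be attained with $O(p^{1-1/(2r-1)})$ bits.
\end{theorem}

\begin{remark}\label{rem:vsp}
For small $\delta$, error $13\delta^3$ therefore costs $O(1)$ bits with a public reference and $\Theta(\sqrt p)$ bits without one. This also limits direct reductions. Given a unit vector $u$ and a projection $\Pi$, the instance $a^1=b^1=\delta u$, $H^1=I$, $a^2=b^2=0$, $H^2=I+\delta\Pi$ turns the theorem of~\cite{wang} into an $\Omega(\sqrt p)$ bound at an error of order $\delta^3$. By Theorem~\ref{th:ref}, no family with a public reference can give such a bound at order $\delta^2$.
\end{remark}

\subsection{Exact Characterization for Two Clients}

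\begin{theorem}\label{th:exact}
Let $M=2$ and $d=1$, and let $\kappa\ge1$ and $\delta>0$ be arbitrary. For every $k\ge1$,
\[
\epsilon>E_k\ \Longrightarrow\ \Bits(p,\epsilon)=O(p^{1-1/k}),\qquad
0<\epsilon<E_k\ \Longrightarrow\ \Bits(p,\epsilon)=\Omega(p^{1-1/(k+1)}).
\]
In particular, if $k\ge2$ and $E_k<\epsilon<E_{k-1}$, then $\Bits(p,\epsilon)=\Theta(p^{1-1/k})$.
\end{theorem}

\begin{proof}
The first implication is Lemma~\ref{lem:sketch}. The second follows from Lemmas~\ref{lem:dual} and~\ref{lem:null}.
\end{proof}

\begin{remark}
The Neumann series shows that $E_k\to0$, so Theorem~\ref{th:exact} covers every error except the thresholds $E_k$ themselves. It loses no constant in the error. With $p^\beta$ bits and $1-\frac1k<\beta<1-\frac1{k+1}$, the minimax error of arbitrary protocols converges to $E_k$. For $\kappa\ge3$ and $\delta\le1$, Lemmas~\ref{lem:formula} and~\ref{lem:seed} give
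\[
(\delta/30)^{2r}\le E_{2r-1}\le E_{2r-2}\le4\delta^{2r}.
\]
Thus an odd-numbered hand-off never improves the order in $\delta$.
\end{remark}

\section{Conclusion}
Averaging local hypergradients does not solve the federated bilevel problem, but its $\delta^2$ error is the best order available below $\sqrt p$ bits. Further accuracy comes two orders at a time, unless the clients share a reference Hessian. Our results concern large $p$ with the other parameters fixed, and we have not optimized the dependence on those parameters. The exact characterization of Theorem~\ref{th:exact} remains open for three or more clients.

\appendix
\section{Appendix}
We prove the upper bounds first, then the lower bounds, and finally Corollary~\ref{cor:opt}.

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Let $S=\bar J\bar H^{-1}$ and $v=\bar H^{-1}\bar b$. Both have norm at most one. The residuals
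\[
J^m-SH^m=(J^m-\bar J)-S(H^m-\bar H),\qquad b^m-H^mv=(b^m-\bar b)-(H^m-\bar H)v
\]
have average zero and norm at most $2\delta$. They equal $(S^m-S)H^m$ and $H^m(v^m-v)$, so $\|S^m-S\|$ and $\|v^m-v\|$ are at most $2\delta$. Expanding $\T_1=\avg[S^mH^mv^m]$ around $S$ and $v$, the cross terms vanish and
\begin{equation}\label{eq:bias}
\T_1-h=\avg\big[(S^m-S)H^m(v^m-v)\big].
\end{equation}
Its norm is at most $4\delta^2$.

Since the residuals average to zero, and $\avg[\bar H-H^m]=0$, we also have
\begin{align*}
\bar S\bar H-\bar J&=\avg\big[(S^m-S)(\bar H-H^m)\big],\\
\bar H(v_1-v)&=\avg\big[(\bar H-H^m)(v^m-v)\big],\\
\bar HP-I&=\avg\big[(\bar H-H^m)\big((H^m)^{-1}-\bar H^{-1}\big)\big].
\end{align*}
These have norms at most $2\delta^2$, $2\delta^2$ and $\delta^2$. By~\eqref{eq:Tr}, $\bar H(v_{j+1}-v)=(I-\bar HP)\bar H(v_j-v)$, and hence $\|\bar b-\bar Hv_j\|\le2\delta^{2j}$. For $r\ge2$,
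\begin{equation}\label{eq:errTr}
\T_r-h=(\bar S\bar H-\bar J)\,\bar H^{-1}\,(\bar b-\bar Hv_{r-1}),
\end{equation}
which has norm at most $4\delta^{2r}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
We have $\|z_{i-1}\|\le\varrho_{i-1}$, and $\varrho_{i-1}>0$ almost surely, so the signs are well defined. For $z\neq0$, $\E[g\sign\langle g,z\rangle]=\sqrt{2/\pi}\,z/\|z\|$. Also $\E[\sigma_j^2g_jg_j^\top]=I$. Conditionally on the past, $\hat z_i$ therefore has mean $z_{i-1}$ and covariance at most $\frac{\pi}{2s}\varrho_{i-1}^2I$. It follows that $\E\varrho_i^2\le(1+\frac{\pi p}{2s})^i\le(3p/s)^i$. Now
\[
z_k-B_k\cdots B_1z_0=\sum_{i=1}^kB_k\cdots B_i(\hat z_i-z_{i-1})
\]
is a sum of martingale differences, and $\|B_k\cdots B_i\|_F^2\le d$. Its second moment is at most $\sum_{i=1}^k\frac{\pi d}{2s}(3p/s)^{i-1}$, which gives the stated bound.

With $s=\lceil Kp^{1-1/k}\rceil$ and $p$ large, the bound is at most $2kd\,3^{k-1}/K^k$. Projection onto the unit ball does not increase the error. The number of terms and the scalars $\lambda$ do not depend on $p$. A large constant $K$, a fine net and Markov's inequality complete the proof.
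\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ref}]
Any client can apply $H_0$ or $H_0^{-1}$, so these factors cost no hand-off. For $r=1$, use
\[
\T_1'=\T_1-\avg\big[(S^m-\bar S)H_0(v^m-v_1)\big]=\T_1-\avg[S^mH_0v^m]+\bar SH_0v_1 ,
\]
which has one hand-off. By~\eqref{eq:bias},
\[
\T_1'-h=\avg\big[(S^m-S)(H^m-H_0)(v^m-v)\big]+(\bar S-S)H_0(v_1-v).
\]
The proof of Lemma~\ref{lem:formula} gives $\|\bar S-S\|\le2\delta^2$ and $\|H_0(v_1-v)\|\le2\delta^2+2\delta^3$. The error is thus at most $4\delta^3+4\delta^4+4\delta^5\le12\delta^3$.

For $r\ge2$, use $\T_r'=\T_r-(\bar S\bar H-\bar J)H_0^{-1}(\bar b-\bar Hv_{r-1})$, which has $2r-1$ hand-offs. By~\eqref{eq:errTr} and $\|\bar H^{-1}-H_0^{-1}\|\le\delta$, its error is at most $4\delta^{2r+1}$. In both cases apply Lemma~\ref{lem:sketch}, whose proof uses only the norms of the factors.
\end{proof}

\subsection{Correlation Bounds for Independent Inputs}

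\begin{lemma}\label{lem:corr}
Alice and Bob hold independent inputs. Let $\xi$ be a function of Alice's input and $\chi$ a function of Bob's, both centered and with values in the same Euclidean space. Let $\alpha,\beta\ge1$ be integers such that, for all $u$ and all real $q\ge2$,
\[
\|\langle\xi,u\rangle\|_{L^q}\le q^{\alpha/2}\|u\|,\qquad\|\langle\chi,u\rangle\|_{L^q}\le q^{\beta/2}\|u\| .
\]
Put $\ell=\alpha+\beta-1$. Every public-coin protocol with at most $c\ge2$ bits and output $\Out\in[0,1]$ satisfies $|\E[\Out\langle\xi,\chi\rangle]|\le Cc^{\ell/2}$, where $C$ depends only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Below, $C$ denotes constants that depend only on $\alpha$ and $\beta$. Fix the coins. The message functions generate finite partitions of the two input spaces. Replacing $\xi$ and $\chi$ by their conditional expectations on these partitions preserves the hypotheses and the value of $\E[\Out\langle\xi,\chi\rangle]$. So we may assume that both spaces are finite, with positive point masses. By inserting constant bits, we may also assume that there are $2c$ steps, with Alice speaking at odd steps and Bob at even steps.

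\emph{A potential.} For a rectangle $A\times B$ of inputs, put $\xi_A=\E[\xi\mid A]$, $\chi_B=\E[\chi\mid B]$ and
\[
Z=\langle\xi_A,\chi_B\rangle,\qquad L=c+\ln\frac1{\Pr(A)\Pr(B)},\qquad Q=L^{\beta-1}\|\xi_A\|^2+L^{\alpha-1}\|\chi_B\|^2 .
\]
We have $|\langle\xi_A,u\rangle|\le\Pr(A)^{-1/q}\|\langle\xi,u\rangle\|_{L^q}$. Taking $q=L$ gives $\|\xi_A\|^2\le e^2L^\alpha$, and likewise $\|\chi_B\|^2\le e^2L^\beta$. Hence $Q\le15L^\ell$. For a constant $\theta>0$ to be chosen, define
\[
\Phi=\theta Z^2+Q-17L^\ell\ \le\ \theta Z^2-2L^\ell .
\]
Until $\theta$ is chosen, no constant $C$ depends on it.

Split $A$ into cells with conditional probabilities $\pi_j$, and use primes for the values on a random cell $A'$. Since $\E\xi_{A'}=\xi_A$ and $L'\ge L$,
\begin{equation}\label{eq:gain}
\E Z'^2=Z^2+\E(Z'-Z)^2,\qquad \E Q'\ge Q+L^{\beta-1}\E\|\xi_{A'}-\xi_A\|^2 .
\end{equation}
For $x\ge0$ we have $(L+x)^\ell-L^\ell\le L^{\ell-1}(1+x)^\ell\le CL^{\ell-1}e^{x/4}$. Taking $x=\ln(1/\pi_j)$ shows that
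\begin{equation}\label{eq:cost}
\E L'^\ell\le L^\ell+CL^{\ell-1}\qquad\text{whenever}\quad\textstyle\sum_j\pi_j^{3/4}\le16 .
\end{equation}
The symmetric statements hold for splits of $B$.

\emph{Stable sets.} Call $A$ \emph{stable for $B$} if no partition of $A$ increases the expected value of $\Phi$. We claim that in this case, for every $u$,
\begin{equation}\label{eq:stable}
\Var(\langle\xi,u\rangle\mid A)\le CL^{\alpha-1}\|u\|^2,\qquad
\Var(\langle\xi,\chi_B\rangle\mid A)\le CL^{\ell-1}/\theta .
\end{equation}
Let $\varphi$ be a real function with variance $\sigma^2>0$ on $A$. Partition $A$ by the integer $j$ nearest to $(\varphi-\E[\varphi\mid A])/\sigma$. Chebyshev's inequality gives $\pi_j\le4/j^2$ for $j\ne0$, so $\sum_j\pi_j^{3/4}\le1+2\cdot4^{3/4}\sum_{j\ge1}j^{-3/2}\le16$. The variance of $\varphi$ within each cell is at most $\sigma^2/4$, so the cell means have variance at least $3\sigma^2/4$.

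For $\varphi=\langle\xi,u\rangle$ with $\|u\|=1$, stability together with~\eqref{eq:gain} and~\eqref{eq:cost} gives $\frac34\sigma^2L^{\beta-1}\le CL^{\ell-1}$. For $\varphi=\langle\xi,\chi_B\rangle$ it gives $\frac34\theta\sigma^2\le CL^{\ell-1}$. This proves~\eqref{eq:stable}.

\emph{A refined protocol.} At step $t$, the speaker first splits her current set according to the protocol's bit. She then splits each piece by a partition that maximizes the expected value of $\Phi$. Every resulting cell is stable, since otherwise the partition could be improved. Let $A_t\times B_t$ be the rectangle containing the inputs after step $t$. Write $\xi_t,\chi_t,Z_t,L_t,Q_t,\Phi_t$ for its values, and use the subscript $*$ for $t=2c$. Then $(Z_t)$ is a martingale and $c\le L_t\le L_*$.

By~\eqref{eq:gain} and~\eqref{eq:cost}, the protocol's bit lowers $\E\Phi$ by at most $C\E L_*^{\ell-1}$. The second split does not lower it. Since $\Phi_0=-17c^\ell$, we get $\E\Phi_*\ge-Cc\,\E L_*^{\ell-1}$, and therefore
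\begin{equation}\label{eq:depth}
2\E L_*^\ell\le\theta\,\E Z_*^2+Cc\,\E L_*^{\ell-1}.
\end{equation}

\emph{Quadratic variation.} Since $\chi$ is centered, $Z_0=Z_1=0$. Also $\E Z_2^2\le2^\beta\E\|\xi_1\|^2\le C\E L_*^\ell$. Let $t\ge3$ be a step of Alice. Then $A_{t-1}=A_{t-2}$ is stable for $B_{t-2}$. Writing $\chi_{t-1}=\chi_{t-2}+(\chi_{t-1}-\chi_{t-2})$ and using~\eqref{eq:stable},
\[
\E\big[(Z_t-Z_{t-1})^2\mid\text{past}\big]\le\Var(\langle\xi,\chi_{t-1}\rangle\mid A_{t-2})
\le\frac C\theta L_{t-2}^{\ell-1}+CL_{t-2}^{\alpha-1}\|\chi_{t-1}-\chi_{t-2}\|^2 .
\]
By the version of~\eqref{eq:gain} for Bob, the last term has expectation at most $C(\E Q_{t-1}-\E Q_{t-2})$. Bob's steps are symmetric. Summing over $t$ and using $0\le Q_t\le15L_*^\ell$,
\begin{equation}\label{eq:qv}
\E Z_*^2\le C_1\E L_*^\ell+\frac{Cc}\theta\,\E L_*^{\ell-1},
\end{equation}
where $C_1$ does not depend on $\theta$.

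Choose $\theta=1/C_1$. Then~\eqref{eq:depth} and~\eqref{eq:qv} give $\E L_*^\ell\le Cc\,\E L_*^{\ell-1}\le Cc\,(\E L_*^\ell)^{1-1/\ell}$. Hence $\E L_*^\ell\le Cc^\ell$ and $\E Z_*^2\le Cc^\ell$. The output is constant on each final rectangle, so $|\E[\Out\langle\xi,\chi\rangle]|=|\E[\Out Z_*]|\le Cc^{\ell/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We first recall a standard Gaussian comparison. Let $G=U\Sigma$ be the polar decomposition of a standard Gaussian $n\times n$ matrix. Then $U$ is Haar and independent of $\Sigma$, and $\E\Sigma=\sigma I$ for a scalar $\sigma$. H\"older's inequality gives $\E\tr\Sigma^2\le(\E\tr\Sigma)^{2/3}(\E\tr\Sigma^4)^{1/3}$. As $\E\tr\Sigma^2=n^2$ and $\E\tr\Sigma^4=n^2(2n+1)$, we get $\sigma^2\ge n/3$. Since $\sigma U=\E[G\mid U]$, Jensen's inequality yields
\[
\|\langle U,A\rangle\|_{L^q}\le\sqrt{3q/n}\,\|A\|_F\qquad(q\ge2).
\]
The same bound holds for a uniform unit vector, which is a column of $U$.

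Such bounds tensorize. Let $X_1,X_2$ be independent with $\|\langle X_i,u\rangle\|_{L^q}\le\sigma_i\|u\|$, and let $A$ have rows $A_j$. Conditioning on $X_2$ and using the triangle inequality in $L^{q/2}$,
\[
\|\langle X_1,AX_2\rangle\|_{L^q}\le\sigma_1\big\|\,\|AX_2\|\,\big\|_{L^q}\le\sigma_1\Big(\sum_j\|\langle A_j,X_2\rangle\|_{L^q}^2\Big)^{1/2}\le\sigma_1\sigma_2\|A\|_F .
\]

Now write $t=\sum_{i_1,\dots,i_\ell}z_\ell(i_\ell)\,U_{\ell-1}(i_\ell,i_{\ell-1})\cdots U_1(i_2,i_1)\,z_0(i_1)$. Each index occurs in two consecutive items, hence once for each party. So $t=\langle\xi,\chi\rangle$ in $(\R^n)^{\otimes\ell}$, where $\xi$ and $\chi$ are the tensor products of the two parties' items. Both are centered. If they have $\alpha$ and $\beta$ factors, then $\alpha+\beta=\ell+1$. Apply Lemma~\ref{lem:corr} to $(n/3)^{\alpha/2}\xi$ and $(n/3)^{\beta/2}\chi$.
\end{proof}

\subsection{From a Null Seed to a Lower Bound}

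\begin{proof}[Proof of Lemma~\ref{lem:null}]
Take a protocol with error $\epsilon$ and cost at most $c$, where $c\ge2$. Party~1 simulates $w_1M$ clients with identical data, and party~2 simulates the others. All rows of $J^m$ except the first are zero. Say that the protocol \emph{accepts} if the first coordinate of its output is positive.

Let $n=\lfloor p/\dim V\rfloor-4$, which is at least $4$ for large $p$. We use instances on $V\otimes\R^{n+4}$. Before running the protocol, the parties apply a common public Haar orthogonal transformation to their data. They then pad to dimension $p$ with zeros in the vectors and an identity block in the Hessians. This preserves the assumptions and $h$. The acceptance probability is now \emph{invariant} under any common orthogonal transformation of the two inputs.

\emph{Step 1: a family of instances.} Choose $\rho\in(0,1)$ and $\eta>0$, independent of $p$, with
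\[
\rho^2h_w-\eta^2>\epsilon,\qquad 6\eta^2\le(1-\rho^2)\min\{1,\delta^2\}.
\]
For $\tau\in[-1,1]$ and $W\in[-1,1]^{2\times2}$, put
\[
\Gamma=\tau\rho^2\one+\eta^2W,\qquad
G(\Gamma)=\begin{pmatrix}\rho^2\one+3\eta^2I_2&\Gamma\\ \Gamma^\top&\rho^2\one+3\eta^2I_2\end{pmatrix}.
\]
The terms containing $\rho^2$ form a positive semidefinite matrix, and $\|W\|\le2$. Hence $G(\Gamma)\succeq\eta^2I_4$. Let $\zeta_1,\zeta_2,\omega_1,\omega_2\in\R^{n+4}$ have Gram matrix $G(\Gamma)$, and give party $m$ the data
\begin{equation}\label{eq:family}
\big(a^m\otimes\zeta_m,\ H^m\otimes I,\ b^m\otimes\omega_m\big).
\end{equation}
This is an instance. Indeed $\|\zeta_m\|^2=\rho^2+3\eta^2\le1$ and
\[
\|a^1\otimes\zeta_1-a^2\otimes\zeta_2\|^2=\rho^2\|a^1-a^2\|^2+3\eta^2\big(\|a^1\|^2+\|a^2\|^2\big)\le\delta^2 ,
\]
and the same holds for the $b^m\otimes\omega_m$.

Two quadruples with the same Gram matrix differ by an orthogonal map of $\R^{n+4}$. By invariance, the acceptance probability on~\eqref{eq:family} is a Borel function $\psi(\Gamma)$ of $\Gamma$ alone. With $\bar H=w_1H^1+w_2H^2$, the target is
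\[
h=\sum_{i,j}w_iw_j\Gamma_{ij}\langle a^i,\bar H^{-1}b^j\rangle,\qquad\text{so}\qquad|h-\tau\rho^2h_w|\le\eta^2 .
\]
For every $W$, therefore, $\psi\ge2/3$ at $\tau=1$ and $\psi\le1/3$ at $\tau=-1$.

\emph{Step 2: differentiating along the path.} Let $q_n(t)\propto(1-t^2)^{(n-3)/2}$ be the density of one coordinate of a uniform unit vector in $\R^n$. Then $q_{n+2}(t)=\frac n{n-1}(1-t^2)q_n(t)$ is continuously differentiable on $\R$, and $q_{n+2}'(t)=-n\,t\,q_n(t)$. Define
\[
\Psi(\tau)=\E\,\psi(\tau\rho^2\one+\eta^2W),
\]
where the four entries of $W$ are independent with density $q_{n+2}$. Then $\Psi(1)-\Psi(-1)\ge1/3$. Shifting the variables of integration and differentiating the densities gives
\[
\Psi'(\tau)=\frac{n\rho^2}{\eta^2}\sum_{i,j}\E^{(ij)}\big[W_{ij}\,\psi(\tau\rho^2\one+\eta^2W)\big].
\]
Under $\E^{(ij)}$, the entry $W_{ij}$ has density $q_n$ and the other entries are as before. Some $\tau$ has $\Psi'(\tau)\ge1/6$. Choose the largest of the four terms and fix the other three entries of $W$. We obtain a pair $(i,j)$ and a matrix $\Gamma^0$ of the above form, with $W_{ij}=0$, such that
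\begin{equation}\label{eq:slope}
\E_{t\sim q_n}\big[t\,\psi(\Gamma^0+\eta^2t\,e_ie_j^\top)\big]\ge\frac{\eta^2}{24\,n}.
\end{equation}

\emph{Step 3: an alternating Krylov decomposition.} Let $m_0=j$, and let $m_0,m_1,m_2,\dots$ alternate between $1$ and $2$. Choose $\ell\in\{k+1,k+2\}$ with $m_\ell=i$. Define subspaces of $V$ by $K_0=\{0\}$, $K_\ell=V$ and
\[
K_1=\operatorname{span}_\phi\{\phi(H^{m_0})b^j\},\qquad
K_{s+1}=\operatorname{span}_\phi\{\phi(H^{m_s})u:u\in K_s\}\quad(1\le s\le\ell-2).
\]
They are nested, and $K_s$ is invariant under $H^{m_{s-1}}$ for $1\le s\le\ell-1$. Let $V_s=K_s\cap K_{s-1}^\perp$ and let $\Pi_s$ be the orthogonal projection onto $V_s$. Then $V=V_1\oplus\dots\oplus V_\ell$, where some summands may be zero. This decomposition has two properties.
\begin{itemize}
\item[(a)] \emph{We have $b^j\in V_1$ and $a^i\in V_\ell$.} The first claim is clear. For the second, note that $m_{\ell-2}=i$. The inner products of $a^i$ with the vectors spanning $K_{\ell-1}$ are thus monomials with $\ell-2\le k$ hand-offs, and they vanish because the seed is $k$-null.
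\item[(b)] \emph{If $s'>s$ and $\Pi_{s'}H^m\Pi_s\ne0$, then $s'=s+1$ and $m=m_s$.} Indeed, no $K_u$ with $s\le u<s'$ can be invariant under $H^m$. So $m=m_u$ for all these $u$, and the claim follows because the $m_u$ alternate.
\end{itemize}

\emph{Step 4: embedding the chain.} Give the items of Lemma~\ref{lem:chain} to the parties, with $z_0$ held by $m_0=j$, each $U_s$ held by $m_s$, and $z_\ell$ held by $m_\ell=i$.

Subtract $\eta^2$ from the two diagonal entries of $G(\Gamma^0)$ that correspond to $\zeta_i$ and $\omega_j$. The result is positive semidefinite, so it is the Gram matrix of fixed public vectors $\zeta_1^0,\zeta_2^0,\omega_1^0,\omega_2^0\in\R^4$. In $\R^4\oplus\R^n$, set
\[
\omega_j=(\omega_j^0,\ \eta z_0),\qquad\zeta_i=\big(\zeta_i^0,\ \eta\,(U_{\ell-1}\cdots U_1)^\top z_\ell\big),
\]
and extend the other two vectors by zero. The Gram matrix of these four vectors is $G(\Gamma^0+\eta^2t\,e_ie_j^\top)$, where $t=\langle z_\ell,U_{\ell-1}\cdots U_1z_0\rangle$ has density $q_n$.

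The parties cannot form the corresponding instance~\eqref{eq:family}, but they can form a rotated copy of it. Let $\tilde U_s=I_4\oplus U_s$, $R_1=I$ and $R_{s+1}=\tilde U_sR_s$. The map $O=\sum_s\Pi_s\otimes R_s$ is orthogonal and fixes $V\otimes(\R^4\oplus0)$ pointwise. By (a),
\[
O(b^j\otimes\omega_j)=b^j\otimes(\omega_j^0,\eta z_0),\qquad O(a^i\otimes\zeta_i)=a^i\otimes(\zeta_i^0,\eta z_\ell),
\]
and the other two vectors in~\eqref{eq:family} are public and fixed by $O$. By (b),
\[
O(H^m\otimes I)O^\top=\sum_{s=1}^\ell\Pi_sH^m\Pi_s\otimes I+\sum_{\substack{1\le s<\ell\\ m_s=m}}\Big(\Pi_{s+1}H^m\Pi_s\otimes\tilde U_s+\Pi_sH^m\Pi_{s+1}\otimes\tilde U_s^\top\Big).
\]
Each party's rotated data therefore depends only on its own items.

Running the protocol on the rotated data gives a $c$-bit protocol in the setting of Lemma~\ref{lem:chain}. By invariance, given the items, it accepts with probability $\psi(\Gamma^0+\eta^2t\,e_ie_j^\top)$. Lemma~\ref{lem:chain} and~\eqref{eq:slope} yield
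\[
\frac{\eta^2}{24\,n}\le C_\ell\,c^{\ell/2}n^{-(\ell+1)/2},\qquad\text{that is,}\qquad c\ge\Big(\frac{\eta^2}{24\,C_\ell}\Big)^{2/\ell}n^{1-1/\ell}.
\]
Since $\ell\ge k+1$ and $n=\Theta(p)$, the lemma follows.
\end{proof}

\subsection{Constructing Null Seeds}
Seeds can be mixed. Given seeds $\D_\nu$ and real numbers $c_\nu$ with $\sum_\nu|c_\nu|=1$, put
\begin{equation}\label{eq:mix}
H^m=\bigoplus_\nu H^m_\nu,\qquad a^m=\bigoplus_\nu\sqrt{|c_\nu|}\,a^m_\nu,\qquad b^m=\bigoplus_\nu\sign(c_\nu)\sqrt{|c_\nu|}\,b^m_\nu .
\end{equation}
This is again a seed. On it, $h_w$ and every monomial equal the $c_\nu$-weighted sum of their values on the $\D_\nu$.

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
\emph{One block.} Consider the reflections
\[
R(\varphi)=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix}.
\]
They are traceless, and they satisfy $\frac12\tr R(\varphi)R(\varphi')=\cos(\varphi-\varphi')$ and $R(\varphi)R(\varphi')R(\varphi'')=R(\varphi-\varphi'+\varphi'')$.

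Let $V=\R^{2\times2}\otimes\R^2$, with the inner product $\frac12\tr(A^\top B)$ on the first factor. A $2\times2$ matrix acts on $V$ by left multiplication on that factor. Let $\gamma=\delta/2$, and let $\theta\in(0,\pi/2)$ satisfy $\sin\theta\le\delta/4$. With $R_1=R(\theta)$ and $R_2=R(-\theta)$, define
\begin{align*}
H^1&=2I+R_1,& a^1&=I\otimes(\cos\gamma,\sin\gamma),& b^1&=R(\tfrac\pi2+\theta)\otimes(0,1),\\
H^2&=2I+R_2,& a^2&=I\otimes(1,0),& b^2&=R(\tfrac\pi2-\theta)\otimes(-\sin\gamma,\cos\gamma).
\end{align*}
The Hessians have eigenvalues $1$ and $3$, and the four vectors have norm one. Moreover $\|H^1-H^2\|=2\sin\theta$, $\|a^1-a^2\|\le\gamma$ and $\|b^1-b^2\|\le2\sin\theta+\gamma\le\delta$. So this is a seed.

Let $X$ be a product of factors $R_1$ and $R_2$. The $\R^2$ components give $\langle a^1,Xb^2\rangle=\langle a^2,Xb^1\rangle=0$. If $X$ has even length, then $XR(\frac\pi2\pm\theta)$ is a reflection, so $\langle a^m,Xb^m\rangle=0$ as well. If $X$ has odd length, then $X=R(\varphi)$ for some $\varphi$, and
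\begin{equation}\label{eq:words}
\langle a^1,R(\varphi)b^1\rangle=\sin\gamma\,\sin(\varphi-\theta),\qquad
\langle a^2,R(\varphi)b^2\rangle=-\sin\gamma\,\sin(\varphi+\theta).
\end{equation}

\emph{Its monomials.} A monomial with $2r-1$ hand-offs has $2r$ factors. If its two ends belong to different clients, it vanishes. Suppose that both ends belong to client~1. After merging neighbouring factors of the same client, at most $2r-1$ factors remain. Each factor $\phi(H^m)$ is a combination of $I$ and $R_m$ whose coefficients do not depend on $\theta$. Expand the product and cancel $R_m^2=I$. The odd words that can occur are
\[
(R_1R_2)^lR_1=R\big((2l+1)\theta\big)\ \ (0\le l\le r-1),\qquad
(R_2R_1)^lR_2=R\big(-(2l+1)\theta\big)\ \ (0\le l\le r-2).
\]
By~\eqref{eq:words}, the monomial is a combination of the functions $\sin(2l\theta)$ with $1\le l\le r-1$. The same holds when both ends belong to client~2. Since $\sin(2l\theta)/\sin2\theta$ is a polynomial of degree $l-1$ in $\sin^2\theta$, every monomial with $2r-1$ hand-offs has the form
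\begin{equation}\label{eq:lowdeg}
\sin2\theta\cdot\mathcal P(\sin^2\theta),\qquad\deg\mathcal P\le r-2 ,
\end{equation}
where $\mathcal P$ does not depend on $\theta$. For $r=1$ this means $\mathcal P=0$.

\emph{Its value.} Put $\lambda=4w_1w_2\in[8/9,1]$ and $B=w_1R_1+w_2R_2$. Then $B^2=(1-\lambda\sin^2\theta)I$, so
\[
(w_1H^1+w_2H^2)^{-1}=\frac{2I-B}{3+\lambda\sin^2\theta}.
\]
By~\eqref{eq:words}, $\langle a^1,Bb^1\rangle=-w_2\sin\gamma\sin2\theta$ and $\langle a^2,Bb^2\rangle=-w_1\sin\gamma\sin2\theta$. Hence
\begin{equation}\label{eq:value}
h_w=\frac{w_1w_2\,\sin\gamma\,\sin2\theta}{3+\lambda\sin^2\theta}.
\end{equation}

\emph{Mixing $r$ blocks.} Let $\Delta=\delta^2/(32r)$. For $\nu=0,\dots,r-1$, choose $\theta_\nu$ with $\sin^2\theta_\nu=x_\nu:=(r+\nu)\Delta$. Then $\delta^2/32\le x_\nu\le\delta^2/16$, and so $\sin2\theta_\nu\ge\delta/3$. Mix these blocks as in~\eqref{eq:mix} with
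\[
c_\nu=\frac{(-1)^\nu}{N\sin2\theta_\nu}\binom{r-1}{\nu},\qquad
N=\sum_\nu\binom{r-1}{\nu}\frac1{\sin2\theta_\nu}\le\frac{3\cdot2^{r-1}}{\delta}.
\]
A finite difference of order $r-1$ annihilates polynomials of degree at most $r-2$. By~\eqref{eq:lowdeg}, the mixture is $(2r-1)$-null. By~\eqref{eq:value}, its value is
\[
h_w=\frac{w_1w_2\sin\gamma}{N}\sum_\nu\binom{r-1}{\nu}\frac{(-1)^\nu}{3+\lambda x_\nu}
=\frac{w_1w_2\sin\gamma}{N}\cdot\frac{(r-1)!\,(\lambda\Delta)^{r-1}}{\prod_\nu(3+\lambda x_\nu)} .
\]
Finally use $w_1w_2\ge2/9$, $\sin\gamma\ge0.45\,\delta$, $3+\lambda x_\nu\le4$ and $(r-1)!\ge(r/e)^{r-1}$. They give
\[
h_w\ge\frac{\delta^2}{120}\Big(\frac{\delta^2}{288\,e}\Big)^{r-1}>\Big(\frac{\delta}{30}\Big)^{2r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We first reduce to finitely many eigenvalues. For $\vartheta\in(0,1)$, let
\[
\rd(x)=1+\vartheta\delta\Big\lfloor\frac{(1-\vartheta)(x-1)}{\vartheta\delta}\Big\rfloor .
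\]
This maps $[1,\kappa]$ onto a finite set $\Lambda\subset[1,\kappa]$. We have $\rd(H^m)=I+(1-\vartheta)(H^m-I)-Y^m$ with $0\preceq Y^m\preceq\vartheta\delta I$. It follows that
\[
\|\rd(H^1)-\rd(H^2)\|\le\delta,\qquad\|\rd(H^m)-H^m\|\le\vartheta(\kappa+\delta).
\]
Rounding the Hessians of an instance $\D$ thus gives an instance $\rd\D$, and $|h(\rd\D)-h(\D)|\le\vartheta(\kappa+\delta)$.

On instances with spectra in $\Lambda$, every monomial with $k$ hand-offs is a combination of the finitely many monomials whose $\phi_i$ are indicators of points of $\Lambda$. Collect the values of the latter in a vector $\mathbf m(\D)$. Let $\mathcal S$ be the set of pairs $(\mathbf m(\D),h(\D))$ over all such instances, of any dimension. It is bounded, and by~\eqref{eq:mix} it is convex and symmetric about the origin.

The function $u(z)=\sup\{y:(z,y)\in\mathcal S\}$ is finite and concave on its domain. That domain is convex and symmetric, so it contains $0$ in its relative interior. Hence $u$ has a supergradient $\mathbf g$ at $0$. Together with the symmetry of $\mathcal S$, this gives
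\[
|h(\D)-\langle\mathbf g,\mathbf m(\D)\rangle|\le u(0)
\]
for all instances with spectra in $\Lambda$. The map $\D\mapsto\langle\mathbf g,\mathbf m(\rd\D)\rangle$ is a formula with $k$ hand-offs, so $E_k\le u(0)+\vartheta(\kappa+\delta)$. For small $\vartheta$ we conclude that $u(0)>\epsilon$. By the definition of $u$, some instance with spectra in $\Lambda$ has $\mathbf m(\D)=0$ and $h(\D)>\epsilon$. It is the required seed.
\end{proof}

\subsection{Realization by Bilevel Problems}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Fix smooth scalar functions $\varphi,\omega,\sigma$ with the following properties.
\begin{itemize}
\item $\varphi=1$ on $[0,3]$ and $\varphi=0$ on $[4,\infty)$.
\item $\omega=0$ on $[0,2]$, $0\le\omega''\le1$, and $\omega''=1$ on $[5/2,\infty)$.
\item $\sigma(x)=x$ on $[-3/2,3/2]$, $|\sigma|\le2$, $0\le\sigma'\le1$, and $\sigma''$ is bounded.
\end{itemize}
Given an instance with $d=1$ and $\kappa=3$, client $m$ forms, without communication,
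\begin{align*}
f^m(x,y)&=\tfrac12x^2+\langle b^m,y\rangle,\\
g^m(x,y)&=\tfrac12\|y\|^2+K\omega(\|y\|)+\tfrac12\varphi(\|y\|)\,y^\top(H^m-I)y+\sigma(x)\langle a^m,y\rangle .
\end{align*}
The function $y\mapsto\frac12\varphi(\|y\|)y^\top Yy$ is linear in $Y$, and its first three derivatives have norm $O(\|Y\|)$ uniformly in $p$. The function $\omega(\|y\|)$ is convex, has uniformly bounded second and third derivatives, and has Hessian at least $I/6$ for $\|y\|\ge3$. For a large absolute constant $K$, each $g^m$ is therefore $1$-strongly convex in $y$. The same bounds give the required smoothness and boundedness constants, as well as $\delta_f\le\delta$ and $\delta_g\le C\delta$.

On the ball $\|y\|\le2$ we have $g^m=\frac12y^\top H^my+\sigma(x)\langle a^m,y\rangle$. Thus $y^*(x)=-\sigma(x)\bar H^{-1}\bar a$ and $F(x)=\frac12x^2-\sigma(x)h$, which is bounded below. Suppose that $|F'(x)|\le\epsilon\le1/2$. Since $|h|\le1$, we get $|x|\le3/2$, and hence $F'(x)=x-h$. An $\epsilon$-stationary point is therefore an $\epsilon$-estimate of $h$, and Theorem~\ref{th:main}(iii) applies.
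\end{proof}

\end{document}
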